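# One atom per use: the price of terminating abduction over regular theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid learners abduce ground atoms that explain an example, and then generalise them. Progol5 finds an atom only if the proof uses it once. Ray's Nimble lifts this restriction and allows several atoms to be abduced together, but without resource bounds its search need not halt.

This paper determines how much of that improvement can be kept by a procedure that always halts. Examples are ground atoms, and the background theory is definite and *regular* (monadic shallow linear), so entailment is decidable. To solve every example that is explained by one atom used $k$ times, $k$ abduced atoms are sufficient and, for one fixed theory, necessary.

If the uses are not bounded, the best guarantee on an example $e$ is $2^{2^{\Theta(n)}}|e|$ atoms, for theories of size $n$ with at most binary function symbols. This remains so if the guarantee is required only of examples that one atom explains. Both lower bounds disappear when all function symbols are at most unary, and the first also disappears for flat theories.

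## 1 Introduction

In Inductive Logic Programming (ILP), the heads of new clauses are often found by abduction. Ray [Ray02] showed that the StartSet routine of Progol5 [MB00] overlooks atoms that must be used more than once. He proposed Nimble1, which reuses one abduced atom, and Nimble2, which abduces up to $N_a$ atoms. Since the subsequent search grows quickly with the number of atoms, he advised starting with one and adding more only when necessary. The aim of this paper is to show how small $N_a$ can be kept by *any* terminating procedure, in a setting where deduction itself is decidable. In the worst case every use of an atom has to be paid for with a separate atom.

Section 2 gives the definitions and reviews earlier work. Section 3 constructs a fixed theory in which an example needs either one atom or $k$ atoms, and no algorithm can tell which. Section 4 gives procedures that match the resulting lower bounds, and identifies two classes of theories on which better is possible.

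## 2 Background

This section defines the abductive task, states two classical facts, and discusses the closest earlier results.

### 2.1 Explanations and Uses

Throughout, $B$ is a finite set of definite clauses with unary predicates, and an **example** $e$ is a ground atom. Except in Corollary 3.6 there are no negative examples or integrity constraints. All symbols under consideration occur in $B$, and at least one is a constant. The **size** of $B$ is its number of symbol occurrences, and $|e|$ is the number of symbol occurrences in the argument of $e$.

There is one abducible predicate $z$, which occurs in no head of $B$. Several typed abducibles can be reduced to one by clauses $z_i(X)\leftarrow z(f_i(X)),\mathit{type}_i(X)$.

**Definition (Explanation).** An **explanation** of $e$ is a finite set $\Delta$ of ground $z$-atoms such that $B\wedge\Delta\models e$. The least number of atoms in an explanation is written $\mathit{opt}(B,e)$.

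**Definition (Use).** A **proof tree** of $e$ is a finite tree of ground atoms with root $e$, in which each node either is a $z$-atom leaf or forms with its children a ground instance of a clause of $B$. The $z$-atom leaves are its **uses**. The set $\Delta$ explains $e$ **with $k$ uses** if some proof tree has at most $k$ uses, all labelled by members of $\Delta$.

In these terms StartSet looks for one-atom explanations with one use, Nimble1 for all one-atom explanations, and Nimble2 for explanations of at most $N_a$ atoms.

**Definition (Terminating procedure).** A **terminating procedure** for $B$ is an algorithm that halts on every example, and either returns an explanation or fails. It may be designed specially for $B$, and its running time is unrestricted.

### 2.2 Regular Theories

**Definition (Regular theory).** A theory is **regular** if every head has the form $q(X)$ or $q(f(X_1,\ldots,X_m))$, where $m\ge0$ and the $X_i$ are distinct variables. Bodies are unrestricted.

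This is the definite part of the monadic shallow linear Horn fragment, also studied under the name $\mathcal H_1$.

**Fact 2.1** ([Wei99]; see also [NNS02, GL05, TW17]). *It is decidable whether a given regular theory entails a given ground atom.*

Ground facts can be added to a regular theory by naming each of their subterms with a fresh predicate. So it is also decidable whether a given $\Delta$ is an explanation. Whether *some* explanation exists is decided by adding the fact $z(X)$.

### 2.3 Post Correspondence Problem (PCP)

Given pairs of words $(u_i,v_i)$ and a finite, possibly empty, index sequence $\pi$, let $u_\pi$ and $v_\pi$ denote the corresponding concatenations.

**Fact 2.2.** *There is a finite list of pairs $(u_i,v_i)$ over a finite alphabet $\Sigma$ for which the set*
$$W=\{w\in\Sigma^*\mid u_\pi=w\,v_\pi\text{ for some }\pi\}$$
*is undecidable.*

This is the usual reduction to the modified PCP [HU79] §8.5, applied to a universal machine. Only the starting pair $(\#,\#q_0x\#)$ depends on the input $x$, and one takes $w=q_0x\#$. Such a list is fixed from now on.

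### 2.4 Related Bounds

The hybrid approach was developed in HAIL [RBR03], XHAIL [Ray09] and Imparo [KBR09], which widen the class of hypotheses that can be derived. Lower bounds on the number of atoms that a terminating system must abduce do not appear to have been given in that line of work.

Koopmann [Koo21] proves tight bounds on the size of explanations in description logics, and studies abduction under a size bound. That bound counts symbols, so only finitely many candidates need be considered. The parameter $N_a$ counts atoms, and leaves infinitely many.

The closest result is the Partisan Corroboration Theorem of Gurevich and Veanes [GV99]. For a class of Horn formulas with equality, they reduce the undecidable problem of finding one valid instance to that of finding a valid disjunction of any given number of instances. The idea of making extra instances useless comes from that work. The construction below has no equality predicate, and uses a single theory with decidable entailment for all multiplicities. Its gaps are also shown to be optimal.

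## 3 The Price of Reuse

This section will show that, on examples explained by one atom, a terminating procedure may be forced to fail or else to abduce:

- as many atoms as the proof has uses
- almost as many atoms as the example has symbols
- a further factor that is doubly exponential in the size of the theory

### 3.1 Motivation

The abduced atom will hold a list of records, each a pair of words. An example sets several tasks, and a record performs a task if its two words stand in a certain PCP relation. Such a record always exists, but it can have two *equal* words only if $w\in W$.

A proof may walk past a record only if its two words are equal. If one atom performs two tasks, then the proof of one task walks past the record of the other, and so $w\in W$. Hence either all the tasks can share an atom, or no two can.

### 3.2 Lists of Records

**Notation.** The **letters** of $\Sigma$ and three further **markers** $s,l,r$ are treated as unary function symbols. There is also a constant $\mathit{nil}$ and a binary symbol $c$. For a term $t$ and a word $x$ of letters and markers, put
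$$t\cdot\varepsilon=t,\qquad t\cdot(x\sigma)=\sigma(t\cdot x),\qquad [x]=\mathit{nil}\cdot x.$$
The word $\bar x$ is $x$ with its markers deleted. A **$w$-tag** is a term $[w\mu]$, where $\mu$ is a non-empty word of markers.

Let $G$ be the following regular theory, where the subscripts of $\mathit{strip}$ range over the prefixes of the words $u_i$.

$$
\begin{array}{lrcll}
(1)&\mathit{skip}(L)&\leftarrow&z(L)\\
(2)&\mathit{skip}(L)&\leftarrow&\mathit{skip}(c(c(X,X),L))\\
(3)&\mathit{strip}_\varepsilon(R)&\leftarrow&\mathit{skip}(c(R,L))\\
(4)&\mathit{strip}_{u_i}(c(X,Y))&\leftarrow&\mathit{strip}_\varepsilon(c(X,Y\cdot v_i))&\text{each pair }i\\
(5)&\mathit{strip}_{u}(c(X,Y))&\leftarrow&\mathit{strip}_{u\sigma}(c(\sigma(X),Y))&\sigma\text{ a letter}\\
(6)&\mathit{strip}_{u}(c(X,Y))&\leftarrow&\mathit{strip}_{u}(c(\sigma(X),Y))&\sigma\text{ a marker}\\
(7)&\mathit{task}(Y)&\leftarrow&\mathit{strip}_\varepsilon(c(\mathit{nil},Y))
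\end{array}
$$

Every clause has one body atom, so a proof of $\mathit{task}(T)$ is a chain with exactly one use. A ground term $R$ **serves** $T$ if $\mathit{task}(T)$ follows from $\mathit{strip}_\varepsilon(R)$ by clauses (4)–(7).

**Lemma 3.1.** *$R$ serves $T$ if and only if $R=c([x],T\cdot v_\pi)$ for some $\pi$ and $x$ with $\bar x=u_\pi$.*

*Proof.* No clause applies unless $R=c(X_0,Y_0)$. Every atom $\mathit{strip}_u(c(X,Y))$ derived from $\mathit{strip}_\varepsilon(R)$ then satisfies, for some $x$ and $\pi$,
$$X_0=X\cdot x,\qquad Y_0=Y\cdot v_\pi,\qquad u\,\bar x=u_\pi .$$
This holds initially with $x$ and $\pi$ empty. Clause (4) preserves it by prefixing $i$ to $\pi$, and clauses (5) and (6) by prefixing $\sigma$ to $x$. Clause (7) requires $u=\varepsilon$, $X=\mathit{nil}$ and $Y=T$, which gives the stated form.

Conversely, let $R$ have that form, and take the indices $i$ of $\pi$ from last to first. For each, remove $v_i$ from the right component by (4), and $u_i$ from the left component by (5). Remove markers from the left component by (6) whenever they are outermost. This ends at $\mathit{strip}_\varepsilon(c(\mathit{nil},T))$. ∎

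**Lemma 3.2 (Sharing).** *Let $\mathcal T$ be a finite set of $w$-tags. Relative to $G$:*

*i) each $\mathit{task}(T)$ with $T\in\mathcal T$ has a one-atom explanation;*

*ii) if $w\in W$, then one atom explains all of them;*

*iii) if $w\notin W$, then no atom explains two of them.*

*Proof.* i) Take $z(c(c(\mathit{nil},T),\mathit{nil}))$.

ii) Let $u_\pi=wv_\pi$. For $T=[w\mu]$ put $R_T=c([w\mu v_\pi],[w\mu v_\pi])$. Deleting the markers from $w\mu v_\pi$ leaves $u_\pi$, so $R_T$ serves $T$ by Lemma 3.1. Let $t=c(R_1,c(R_2,\ldots,\mathit{nil}))$ list all these records. Each has equal components, so (1) and (2) lead from $z(t)$ to every suffix of the list, and (3) can select any record.

iii) Suppose $z(t)$ explains $\mathit{task}(T)$ and $\mathit{task}(T')$, where $T\ne T'$. Read $t$ as $c(R_1,c(R_2,\ldots))$ for as far as it has this form. Each of the two proofs passes some initial records by (2), and selects the next by (3). The selected record serves that proof's tag.

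No record serves both tags. Indeed, by Lemma 3.1 the tag is recovered from the right component by removing outer letters until a marker is reached. So the proofs select different positions.

Let the earlier position be the one selected for $T=[w\mu]$. The other proof passes this record by (2), so its components are equal. Lemma 3.1 now gives $x=w\mu v_\pi$ with $\bar x=u_\pi$. Hence $u_\pi=wv_\pi$, and $w\in W$. ∎

**Example 3.3.** For illustration take the single pair $(ab,b)$. When $w=a$, the tag $[as]$ is served by $c([asb],[asb])$, and the tag $[ass]$ by $c([assb],[assb])$. Either record can be passed, so one list performs both tasks. When $w=b$, the tag $[bs]$ is still served, for instance by $c(\mathit{nil},[bs])$. But every record that serves it blocks the rest of the list.

### 3.3 Lower Bounds

Let $B_0$ consist of $G$, the facts $\mathit{goal}(\mathit{nil})$ and $\mathit{goal}(\sigma(X))$ for each letter $\sigma$, and the clause
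$$\mathit{goal}(s(X))\leftarrow \mathit{goal}(X),\ \mathit{task}(s(X)).\tag{8}$$
This theory is regular, and $c$ is its only function symbol of arity above one.

**Theorem 3.4 (One atom per use).** *Let $P$ be any terminating procedure for $B_0$.*

*i) For every $k\ge2$ there are infinitely many examples that have a one-atom explanation with $k$ uses, but on which $P$ fails or returns at least $k$ atoms.*

*ii) There are infinitely many examples $e$ that have a one-atom explanation, but on which $P$ fails or returns at least $|e|-\sqrt{|e|}$ atoms.*

*Proof.* Let $e_{w,k}=\mathit{goal}([ws^k])$. Every proof tree of this example applies (8) exactly $k$ times, and contains one chain for each of the tags $[ws],\ldots,[ws^k]$. It therefore has exactly $k$ uses. By Lemma 3.2,
$$\mathit{opt}(B_0,e_{w,k})=\begin{cases}1&\text{if }w\in W\\ k&\text{if }w\notin W.\end{cases}\tag{9}$$

For i), let $D$ be the set of words $w$ for which $P$ returns fewer than $k$ atoms on $e_{w,k}$. Since $P$ halts, $D$ is decidable. By (9), $D\subseteq W$. If $W\setminus D$ were finite then $W$ would be decidable, contrary to Fact 2.2. The words in $W\setminus D$ give the required examples.

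For ii), repeat the argument with $k=(|w|+1)^2$. Then $|e_{w,k}|=k+\sqrt k$, and so $k\ge|e_{w,k}|-\sqrt{|e_{w,k}|}$. ∎

**Theorem 3.5 (Dependence on the theory).** *For each $d\ge1$ there is a regular theory $B_d$ of size $O(d)$, with the same function symbols as $B_0$, that has the following property. Every terminating procedure for $B_d$ fails or returns at least*
$$2^{2^d-1}\left(|e|-\sqrt{|e|}\right)$$
*atoms on infinitely many examples $e$ that have a one-atom explanation.*

*Proof.* Replace $\mathit{task}$ by $\mathit{all}$ in (8), and add
$$\mathit{all}(X)\leftarrow \mathit{all}(l(X)),\mathit{all}(r(X))\qquad\qquad \mathit{all}(X)\leftarrow \mathit{carry}_d(X),\mathit{task}(X).$$
Add also the following standard binary counter, where $0\le i<d$ and $\sigma\in\{l,r\}$.

$$
\begin{array}{ll}
\mathit{carry}_0(X) & \mathit{zero}_i(s(X))\\
\mathit{carry}_{i+1}(X)\leftarrow \mathit{carry}_i(X),\mathit{one}_i(X)\quad&\\
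\mathit{keep}_{i+1}(X)\leftarrow \mathit{keep}_i(X)&\mathit{keep}_{i+1}(X)\leftarrow \mathit{zero}_i(X)\\
\mathit{one}_i(\sigma(X))\leftarrow \mathit{zero}_i(X),\mathit{carry}_i(X)&\mathit{one}_i(\sigma(X))\leftarrow \mathit{one}_i(X),\mathit{keep}_i(X)\\
\mathit{zero}_i(\sigma(X))\leftarrow \mathit{one}_i(X),\mathit{carry}_i(X)&\mathit{zero}_i(\sigma(X))\leftarrow \mathit{zero}_i(X),\mathit{keep}_i(X)
\end{array}
$$

Consider a term $s(t)\cdot\mu$ with $\mu\in\{l,r\}^*$. By induction on $|\mu|$, the predicates $\mathit{zero}_i$ and $\mathit{one}_i$ give bit $i$ of $|\mu|$. Also $\mathit{carry}_i$ holds exactly when all lower bits are one, and $\mathit{keep}_i$ exactly when they are not. So $\mathit{carry}_d$ holds exactly when $|\mu|\equiv-1\pmod{2^d}$.

In a proof of $\mathit{all}([ws^j])$, the $\mathit{all}$-atoms thus form a full binary tree whose leaves have depth at least $2^d-1$. The proof calls $\mathit{task}$ on at least $2^{2^d-1}$ distinct $w$-tags, and the complete tree of that depth calls it on exactly that many. Different values of $j$ give different tags.

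By Lemma 3.2, $\mathit{opt}(B_d,e_{w,k})$ is $1$ if $w\in W$, and $2^{2^d-1}k$ otherwise. The argument for Theorem 3.4 ii) completes the proof. ∎

### 3.4 Relation to Nimble

Suppose the abductive phase of Nimble2 is run on $B_0$ with $N_a=N$, under resource bounds computed in any way from the example. By Theorem 3.4 it misses infinitely many examples that are explained by one atom used $N+1$ times. No other terminating search for at most $N$ atoms avoids this.

When $N=1$ the loss begins at two uses, which is exactly where StartSet loses completeness. This is consistent with [Ray02], which notes that Nimble1 may loop. It shows that the looping cannot be removed, even though each candidate explanation can be checked.

The bound also applies to the ILP task itself, with description length measured in literals as in [Ray02].

**Corollary 3.6 (Description length).** *Let hypotheses be finite sets of $z$-facts, with or without variables. There are a fixed regular theory and a fixed negative example with the following property. Any learner that always halts, and returns only correct hypotheses, fails or returns at least $|e|-\sqrt{|e|}$ literals on infinitely many positive examples $e$ for which one literal suffices.*

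*Proof.* Add to $B_0$ a constant $\mathit{junk}$, the fact $\mathit{dirty}(\mathit{junk})$, all clauses $\mathit{dirty}(f(X_1,\ldots,X_m))\leftarrow \mathit{dirty}(X_i)$, and the clause $\mathit{alarm}(X)\leftarrow z(Y),\mathit{dirty}(Y)$. Take $\mathit{alarm}(\mathit{nil})$ as the negative example.

A fact with a variable has an instance containing $\mathit{junk}$, so every correct hypothesis is ground. Lemma 3.2 is unaffected by the new constant, and the atoms built in its proof do not contain it. So the proof of Theorem 3.4 applies unchanged. ∎

**Remark.** These results count abduced atoms, or facts. They do not bound the length of hypotheses containing rules, since one rule may generalise many atoms.

## 4 Terminating Procedures

This section shows that the bounds above are optimal for regular theories, and then treats two subclasses. Only termination is claimed for the procedures, and not efficiency.

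### 4.1 Bounded Use

The theory $B^{k}$ has a predicate $q_j$ for each predicate $q$ of $B$ and each $0\le j\le k$. It contains the facts $z_j(X)$ for $1\le j\le k$. For each clause $q(t)\leftarrow q^1(t_1),\ldots,q^h(t_h)$ of $B$, it contains all clauses
$$q_j(t)\leftarrow q^1_{j_1}(t_1),\ldots,q^h_{j_h}(t_h)\qquad\text{with }j_1+\cdots+j_h\le j\le k.$$

**Algorithm 4.1 (CountedSet).**

```
0. input       given B, e = p(t), k
1. counting    construct B^k
2. test        if B^k does not entail p_k(t) then fail
3. search      enumerate proof trees of e until one has at most k uses
4. output      return the set of its z-atoms
```

**Theorem 4.2.** *For regular $B$, CountedSet halts. It returns an explanation of at most $k$ atoms whenever $e$ has an explanation with $k$ uses.*

*Proof.* By induction on proofs in each direction, $B^k\models q_j(t)$ exactly when $q(t)$ has a proof tree with at most $j$ uses. Since $B^k$ is regular, step 2 is effective by Fact 2.1. Step 3 is entered only when it will succeed. ∎

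Together with Theorem 3.4, this makes $k$ the exact number of atoms required in the worst case.

### 4.2 Unbounded Use

The next proof follows the usual normalisation of regular theories into tree automata [Wei99, NNS02, GL05], while keeping count of the atoms consumed.

**Theorem 4.3.** *Let $B$ be regular of size $n$, with function symbols of arity at most $m$, where $m\ge1$. Put $K=(n^2+1)2^{nm}$. There is a terminating procedure that, whenever $e$ has an explanation, returns one with at most $n^{2K+1}|e|$ atoms.*

*Proof.* It suffices to show that such an explanation exists. The procedure can then test whether $B\wedge\forall X\,z(X)\models e$ and, if so, enumerate proof trees until it finds one with few enough distinct $z$-atoms.

For a set $Q$ of predicates, write $Q(t)$ for the conjunction of the atoms $q(t)$ with $q\in Q$. Consider two kinds of **item**.

- A **transition** is a clause $q(f(X_1,\ldots,X_j))\leftarrow Q_1(X_1),\ldots,Q_j(X_j)$. It has *cost at most $\gamma$* if each of its ground instances follows from $B$ and at most $\gamma$ ground $z$-atoms, which may depend on the instance.
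- A **state** is a set $Q$ of predicates. It has *cost at most $\gamma$* if, for some ground $t$, the conjunction $Q(t)$ follows from $B$ and at most $\gamma$ ground $z$-atoms.

There are at most $K$ items. Let $A_\gamma$ be the set of items of cost at most $\gamma$. These sets grow with $\gamma$, so for some $\gamma\in\{1,n^2,n^4,\ldots,n^{2K}\}$,
$$A_\gamma=A_{n^2\gamma}.\tag{10}$$
Let $M$ be the least Herbrand model of the transitions in $A_\gamma$, and put $\tau(t)=\{q\mid q(t)\in M\}$. Each $q\in\tau(f(t_1,\ldots,t_j))$ is produced by a transition in $A_\gamma$ with $Q_i\subseteq\tau(t_i)$. As there are at most $n$ predicates, this gives:

$(*)$ For any ground terms $t'_i$, the conjunction $\tau(f(t_1,\ldots,t_j))\,(f(t'_1,\ldots,t'_j))$ follows from $B$, the conjunctions $\tau(t_i)(t'_i)$, and at most $n\gamma$ ground $z$-atoms.

*Every state $\tau(t)$ has cost at most $\gamma$.* By induction on $t=f(t_1,\ldots,t_j)$ and $(*)$, its cost is at most $(j+n)\gamma$. This is at most $n^2\gamma$, since $j\le n$ and $n\ge2$. Now apply (10).

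*$M$ is a model of $B\wedge\forall X\,z(X)$.* The transitions with head predicate $z$ and empty body have cost at most one, so $M$ contains every ground $z$-atom. Next take a clause of $B$ and a ground substitution $\theta$ that makes its body true in $M$. Let its head under $\theta$ be $q(f(t_1,\ldots,t_j))$. By (10) it is enough to show that the transition
$$q(f(X_1,\ldots,X_j))\leftarrow\tau(t_1)(X_1),\ldots,\tau(t_j)(X_j)$$
has cost at most $n^2\gamma$.

So take any ground terms $t'_i$, and assume each $\tau(t_i)(t'_i)$. Since $B$ is regular, a substitution $\theta'$ can be defined on the head variables so that the head becomes $q(f(t'_1,\ldots,t'_j))$. Let $\theta'$ send every other variable $Y$ to a term witnessing that $\tau(Y\theta)$ has cost at most $\gamma$.

For each variable $Y$, the conjunction $\tau(Y\theta)(Y\theta')$ now needs at most $n\gamma$ atoms. It is either assumed, or witnessed, or (if the head is $q(Y)$) given by $(*)$. Applying $(*)$ at each function symbol of the body gives $\tau(t\theta)(t\theta')$ for every term $t$ in the body. The clause has at most $n$ symbols, so at most $n^2\gamma$ atoms are needed in all. The body follows under $\theta'$, and hence so does the head.

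Finally, if $e$ has an explanation then $e\in M$. Applying $(*)$ with $t'_i=t_i$ at each subterm of $e$, from the leaves upwards, explains $e$ with at most $n\gamma|e|\le n^{2K+1}|e|$ atoms. ∎

**Remark.** For a fixed theory this is $O(|e|)$, matching Theorem 3.4. For $m=2$ it is $2^{2^{O(n)}}|e|$, matching Theorem 3.5 up to the constant in the top exponent.

### 4.3 Unary Function Symbols

The binary symbol in $B_0$ cannot be dispensed with.

**Theorem 4.4.** *If $B$ is regular and no function symbol has arity above one, then a terminating procedure returns an explanation of $\mathit{opt}(B,e)$ atoms whenever $e$ has an explanation.*

*Proof.* The ground terms form one copy of the tree of words for each constant, with the function symbols as successors. An explanation of at most $N$ atoms exists exactly when there are $t_1,\ldots,t_N$ such that every interpretation of the predicates satisfying $B$ and the atoms $z(t_i)$ satisfies $e$. This is a sentence of the monadic second-order theory of finitely many successors, which is decidable [Rab69]. After checking that some explanation exists, find the least such $N$, and enumerate proof trees until it is attained. ∎

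### 4.4 Flat Theories

**Definition (Flat theory).** A clause is **flat** if either it has one variable and no function symbol, or it contains a term $f(X_1,\ldots,X_m)$ with distinct variables and the argument of each atom is that term or some $X_i$. A theory is flat if its clauses are.

Flat theories are regular, are closed under the contrapositives formed by StartSet, and include the Fast Food theory of [Ray02]. For them, any given number of uses can be handled with one atom. The proof combines folding, in the manner of Stallings [Sta83], with a finite-state pumping argument.

**Theorem 4.5.** *Let $B$ be flat with $n$ predicates, and let $k\ge1$. If $e=p(t_0)$ has a one-atom explanation with $k$ uses, then it has an explanation $\{z(t)\}$ with*
$$\mathit{depth}(t)\le \mathit{depth}(t_0)+3k(5n)^{2n}.$$
*Hence a terminating procedure, given $k$, returns one atom on every such example.*

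*Proof.* The last claim follows by testing all terms within the bound. If $B\models e$ then any constant will do for $t$, so assume otherwise.

**Diagrams.** A *diagram* has finitely many nodes, of two kinds: *points* and *links*. A link carries a function symbol of some arity $m$. It has one incoming edge from a point, its *apex*, and $m$ ordered outgoing edges to points, its *children*. Degrees, trees and connectedness refer to the underlying undirected multigraph. The *excess* is the number of edges minus the number of nodes.

A diagram is *proper* if it has no directed cycle and no point is the apex of two links. Each point $v$ then unfolds to a ground term $\mathit{val}(v)$, with a fixed constant placed at points that are not apexes. A flat clause can be instantiated at any link carrying its function symbol, or at any point if it has none. This gives a clause whose atoms have points as arguments.

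A *witness* is a connected proper diagram with points $\rho$ and $o$ such that: i) every point reachable from $o$ is an apex, ii) $\mathit{val}(o)=t_0$, and iii) $p(o)$ is derivable from $z(\rho)$ by such instances. For any witness, $z(\mathit{val}(\rho))$ explains $e$.

**Folding.** Take a proof tree with at most $k$ uses of one atom. Give each clause instance its own point, or its own link with distinct points, and give each use its own point. Label each point with the ground term it stands for. Identify the point of each body atom with the point of the head or use that proves it. Attach the syntax tree of $t_0$ at the point $o$ of the root atom.

The result is a tree, of excess $-1$. Identifying the points of all the uses into one point $\rho$ leaves excess at most $k-2$.

If two links now share an apex, they have the same symbol and equally labelled children. Delete one of them, and identify corresponding children. This removes $m+1$ edges and at most $m+1$ nodes, so the excess does not rise. Connectedness and all clause instances are preserved.

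When no such pair remains the diagram is proper, because labels shrink from apex to child. The part reachable from $o$ is the image of the syntax tree. So there is a witness of excess at most $k-2$. Choose one with the fewest nodes.

**Stretches.** Let $S$ be the set of nodes reachable from $o$, and put $K=(5n)^{2n}$. A directed path that enters $S$ stays there, and has at most $\mathit{depth}(t_0)+1$ points in $S$. It is therefore enough to show that any directed path $P$ from $\rho$ that avoids $S$ has at most $3kK$ points.

Contract $S$ to one node, discarding its internal edges. Then repeatedly prune nodes of degree one, sparing that node and the ends of $P$. The excess does not rise, and $P$ survives. In what remains,
$$\sum_v(\deg v-2)\le2k-4,$$
no node is isolated, and at most three nodes have degree one. So at most $2k-1$ nodes have degree above two. Removing these divides $P$ into at most $2k$ *stretches*. If each stretch has at most $K+1$ points, then $P$ has at most $2k(K+1)+2k-1\le3kK$ points, as required.

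**Pumping.** Suppose instead that a stretch has points $v_0,\ldots,v_h$ with $h>K$. For $i\ge1$, let $I_i$ consist of the nodes of $P$ strictly between $v_0$ and $v_i$, together with the trees pruned from them. In the witness, $I_i$ is a tree joined to the rest by just two edges, one from $v_0$ and one to $v_i$. It contains neither $\rho$ nor any node of $S$.

Fix a derivation of $p(o)$, as a sequence of distinct atoms with their justifying instances. The *profile* of $i$ lists, in order of derivation, the atoms on $v_0$ and $v_i$. For each it records the predicate, which of the two points carries it, and whether it is justified at a link of $I_i$. There are at most $(4n+1)^{2n}\le K$ profiles, so some $i<j$ have the same one.

Replace $I_j$ by a copy of $I_i$ whose outgoing edge leads to $v_j$. The new diagram is smaller, is connected, and has the same excess and the same $S$. It is proper, since a new directed cycle would need a path from $v_j$ to $v_0$ in the old diagram.

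An atom on $v_0$ or $v_i$ that is justified at a link of $I_i$ can be derived within $I_i$ from earlier atoms on those two points. To see this, trace its justifications back, noting that $\rho\notin I_i$.

It follows by induction along the derivation that each of its atoms on a point outside $I_j$ is still derivable. If such an atom was not justified at a link of $I_j$, its justification survives. Otherwise it lies on $v_0$ or $v_j$, and by equality of profiles the copy of $I_i$ derives it from earlier atoms on these points. Hence $p(o)$ is derivable, and the new diagram is a smaller witness. This is a contradiction. ∎

**Remark.** The bound depends on $k$, and nothing is claimed for flat theories when the number of uses is unbounded.

## 5 Conclusion

Nimble improves on Progol5 both by reusing an abduced atom and by abducing several. This paper showed that, for terminating procedures over regular theories, the first ability must in the worst case be obtained entirely through the second. Covering every one-atom explanation with $k$ uses takes exactly $k$ atoms. Covering all one-atom explanations can take a number linear in the example and doubly exponential in the theory. For bounded arity, a number of that order already covers every example that can be explained at all.

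Better guarantees therefore require a restriction on the background theory, and two were given. With at most unary function symbols the optimum is computable, and with flat clauses one atom suffices for any given number of uses.
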